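\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ql}{\overline{\mathbb{Q}}_\ell}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Coset Rank Distribution of\\ High-Rate Gabidulin Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we count the codewords of an $(n,k)$ Gabidulin code over
$\GF(q^m)$ at rank distance $u$ from an \emph{arbitrary} received word.
Let $d$ be the minimum distance, and let $a\le d/2$ be the least degree
of a nonzero solution to the key equation of the word. Apart from the
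output of the bounded distance decoder, no codeword is closer than
$d-a$. We show that once $u$ exceeds $d-a$ by $2d(1-k/m)+O(\log m)$, the
number of codewords at distance $u$ equals its average over all words,
up to a relative error of at most $5q^{u-n}$. This holds for every $q$
and every choice of evaluation points, and it reaches below $d$ only
when $k>3m/4$. The main term in the length of the excluded window is
optimal up to a constant factor. As a consequence, the distance from any
word to the code can be approximated in polynomial time within a factor
$1+4(1-k/m)+O((\log m)/d)$. The proof uses $\ell$-adic cohomology and
does not find the codewords.
\end{abstract}
\IEEEpeerreviewmaketitle

\section{Introduction}\label{sec:intro}
Gabidulin codes \cite{delsarte,gabidulin} are the standard maximum rank
distance (MRD) codes, with applications to crisscross errors \cite{roth}
and network coding \cite{skk}. A Gabidulin code with minimum distance
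$d$ is efficiently decodable up to $t=\lfloor (d-1)/2\rfloor$ errors.
What happens beyond $t$ is governed by the numbers $A_u(\y)$ of
codewords at rank distance $u$ from a word $\y$. They determine the
probability of each miscorrection when errors of equal rank are
equiprobable, the size of each list, and the distance from $\y$ to the
code.

Following McEliece and Swanson \cite{mceliece}, Gadouleau and Yan
\cite{gy} bounded $A_u(\y)$ for every $\y$ when $u\ge d$. For $u<d$ they
bounded its sum over the decodable cosets, and they concluded that the
decoder error probability is $O(q^{-t^2})$. The numbers $A_u(\y)$ with
$u<d$ determine the remaining ones \cite{byrne}, but little is known
about them individually. Wachter-Zeh \cite{wz} gave a general upper
bound on the list size, and a lower bound for some word by averaging.
Special words with exponentially large lists were constructed in
\cite{rwz}. Fang, Wang, and Wan \cite{fww} gave a lower bound on the
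distance from a word to the code and exhibited words at the largest
possible distance, $d-1$. Gaborit \cite{gaborit} proved that computing
the distance is NP-hard, already in dimension one. To our knowledge, no
asymptotic formula for $A_u(\y)$ was known for arbitrary words well
below the minimum distance. Nor was it known how to approximate the
distance within a constant factor better than the factor $2$ given by
bounded distance decoding.

In this paper, we obtain both for Gabidulin codes of high rate. Consider
an $(n,k)$ Gabidulin code over $\GF(q^m)$. We attach to each word $\y$
an integer $a\le d/2$, its \emph{syndrome complexity}, which is computed
by linear algebra. Our results involve a quantity
$w=2(d-1)(1-k/m)+O(\log m)$, defined in (\ref{eq:w}). The main
contributions are as follows.
\begin{itemize}
\item For every $\y$ and every $u$ with $d-a+w+3\le u\le n$, we show
that $A_u(\y)$ equals its average over all words, up to a relative error
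of at most $5q^{u-n}$ (Theorem~\ref{thm:main}). On the other hand, the
only codeword that can be closer than $d-a$ is the one found by the
bounded distance decoder.

\item We deduce that every undecodable word is at distance between $d-a$
and $d-a+w+3$ from the code. For $m=n$ and rate $R$, the distance can
thus be approximated in polynomial time within a factor
$1+4(1-R)+O((\log n)/d)$. We also show that the main term of $w$ cannot
be reduced by more than a factor $16$.

\item In the same range of ranks, we show that all miscorrections are
almost equally likely. This gives the decoder error probability of a
decoder that accepts an arbitrary set of correctable patterns.
\end{itemize}
The statements hold for all $q$ and all $n\le m$, but they give
information below $d$ only if $k>3m/4$. They do not determine $A_u(\y)$
in the window $d-a\le u<d-a+w+3$.

We count the solutions of the key equation whose roots lie in
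$\GF(q^m)$. For Reed-Solomon codes, such counts have been obtained from
Weil's bound \cite{chengwan,liwan}. We follow instead the strategy of
Katz \cite[Appendix]{hooley} and Sawin \cite{sawin}: a variety which is
in general position outside a set of large codimension has the expected
cohomology in high degrees. In their work, general position is checked
with the Jacobian criterion. Here the roots are wildly ramified along a
divisor, and we need a different argument. We first show that any few
roots impose independent conditions on the key equation. We then use a
theorem of Burnside and Brauer to show that, wherever the root space
loses few dimensions, a few roots locally control all of them.

The paper is organized as follows. Section~\ref{sec:preliminaries}
reviews Gabidulin codes and states the results that we quote.
Section~\ref{sec:key} establishes properties of the key equation.
Section~\ref{sec:main} derives the rank distribution of the cosets.
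Finally, Section~\ref{sec:consequences} applies it to the distance to
the code and to the decoder error probability.

\section{Preliminaries}\label{sec:preliminaries}
\subsection{Rank metric and Gabidulin codes}
Let $1\le k<n\le m$, $Q=q^m$, and $K=\GF(Q)$, with algebraic closure
$\bar K$. We write $x^{[i]}=x^{q^i}$ for $x\in\bar K$ and
$i\in\mathbb{Z}$. The rank of a vector in $K^n$ is the dimension over
$\GF(q)$ of the span of its coordinates. For $0\le u\le m$, let
$A(m,u)=\prod_{i=0}^{u-1}(q^m-q^i)$. Since
$\prod_{i\ge1}(1-2^{-i})>1/4$, we have
\begin{equation}\label{eq:basic}
A(m,u)>\frac{q^{mu}}{4},\qquad
{n\brack u}=\frac{A(n,u)}{A(u,u)}<4q^{u(n-u)}.
\end{equation}
There are $N_u={n\brack u}A(m,u)$ vectors of rank $u$. Recall that if
$x_1,\ldots,x_u$ are linearly independent over $\GF(q)$, then the Moore
matrix $(x_l^{[i]})$, where $i$ runs over $u$ consecutive integers, is
invertible.

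Throughout the paper,
$$
r=n-k,\quad d=r+1,\quad \nu=m-n,\quad \mu=m-k=r+\nu .
$$
Let $h_1,\ldots,h_n\in K$ be linearly independent over $\GF(q)$. The
syndromes of $\y\in K^n$ are $s_i=\sum_j y_jh_j^{[i]}$ for $0\le i<r$,
and the Gabidulin code $C$ consists of the words whose syndromes vanish.
Its minimum distance is $d$, and every choice of evaluation points gives
a code of this form \cite{gabidulin}. A word is decodable if it is
within distance $t=\lfloor r/2\rfloor$ of $C$. We denote by $H$ the
$\GF(q)$-span of the $h_j$, and by $\Theta$ its orthogonal complement
for the trace form of $K$ over $\GF(q)$. We fix a basis
$\theta_1,\ldots,\theta_\nu$ of $\Theta$.

An elementary linear subspace (ELS) of $K^n$ is a subspace with a basis
in $\GF(q)^n$ \cite{gy}. There are ${n\brack u}$ of dimension $u$, and a
vector of rank $u$ lies in exactly one of these. An ELS of dimension $r$
contains no nonzero codeword, so it is complementary to $C$. Hence an
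ELS of dimension $u\ge r$ contains exactly $Q^{u-r}$ vectors of each
coset. In particular, the distance $d(\y,C)$ is at most $r$.

The number $A_u(\y)$ is also the number of vectors of rank $u$ in
$\y+C$. Its average over all words is
$$
\bar A_u=N_uQ^{-r}.
$$

\subsection{Cohomology and characters}\label{sec:tools}
Fix a prime $\ell\nmid q$. Sheaves and complexes are constructible with
coefficients in $\Ql$, all functors are derived, and cohomology is taken
over $\bar K$. Varieties may be reducible. We use the following results.

\emph{(F1) Point counts} \cite{sga45,deligne}. If $X$ is a variety over
$K$, then $|X(K)|$ is the alternating sum of the traces of Frobenius on
the spaces $H^l_c(X)$. The eigenvalues on $H^l_c(X)$ have absolute value
at most $Q^{l/2}$.

\emph{(F2) Betti numbers} \cite{katz}. If $X\subseteq\mathbb{A}^N$ is
defined by at most $c$ equations of degree at most $\delta$, then
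$$
\sum_l\dim H^l_c(X)\le 6\cdot 2^c(c\delta+3)^{N+1}.
$$

\emph{(F3) Vanishing} \cite[Sections 4.1 and 4.2]{bbd}. A sheaf on an
affine variety of dimension $N$ has no cohomology in degrees above $N$.
A complex is \emph{semiperverse} if its $l$-th cohomology sheaf is
supported in dimension at most $-l$ for all $l$. Direct images by affine
morphisms preserve semiperversity. A semiperverse complex supported on a
projective variety of dimension $\delta$ has no cohomology in degrees
above $\delta$.

\emph{(F4) Relative purity} \cite[Exp.~XVI, Section 3]{sga4},
\cite[Cycle]{sga45}. Let $Y$ and $Y'$ be smooth over a variety $\Gamma$,
and let $\iota:Y'\to Y$ be a closed immersion of codimension $c$ over
$\Gamma$. The class of $Y'$, which is locally the product of the classes
of $c$ defining equations, gives a natural map
$$
\alpha_{\mathcal K}:\iota^*\mathcal K\longrightarrow
\iota^!\mathcal K(c)[2c]
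$$
for each complex $\mathcal K$ on $Y$. It is compatible with
distinguished triangles and \'etale localization. It is an isomorphism
when $\mathcal K$ is pulled back from $\Gamma$.

\emph{(F5) The Burnside-Brauer theorem} \cite[Theorem 4.3]{isaacs}. If a
faithful character $\chi$ of a finite group takes at most $v+1$ values,
then each irreducible character occurs in one of
$\chi^0,\chi^1,\ldots,\chi^v$.

\section{Properties of the key equation}\label{sec:key}
From now on, $\y$ is a fixed word with syndromes $s_0,\ldots,s_{r-1}$.

\subsection{Syndrome complexity}
Let $\mathcal R$ be the ring of polynomials
$\Lambda=\sum_i\Lambda_i\tau^i$ over $\bar K$ with $\tau x=x^q\tau$.
They act on $\bar K$ by $\Lambda(x)=\sum_i\Lambda_ix^{[i]}$. Let
$\mathcal R_u$ be the set of polynomials of degree at most $u$, which is
$\{0\}$ for $u<0$. Scalars act on the left. Set
$S=\sum_{i<r}s_i\tau^i$, and consider the left $\mathcal R$-linear map
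$$
\rho:\mathcal R^2\to\mathcal R/\mathcal R\tau^r,\qquad
\rho(\Lambda,\Omega)=\Lambda S-\Omega .
$$
The \emph{key equation} is $\rho(\Lambda,\Omega)=0$. For $u\ge0$, let
$$
V_u=\mathcal R_u\oplus\mathcal R_{u-1},\qquad L_u=V_u\cap\ker\rho .
$$

\begin{definition}[Syndrome complexity]
The syndrome complexity $a$ of $\y$ is the least $u$ such that
$L_u\ne0$. We also write $b=d-a$.
\end{definition}

Equivalently, $a$ is the least $u$ for which the matrix
\begin{equation}\label{eq:hankel}
\bigl(s_{i-j}^{[j]}\bigr)_{u\le i<r,\ 0\le j\le u}
\end{equation}
has rank at most $u$. It can therefore be computed in polynomial time.
Note that $\Lambda_0$ is allowed to vanish. The description of all
solutions by a minimal basis is known \cite{wsb,tk}, and we prove it in
the form that we need.

\begin{lemma}\label{lemma:basis}
We have $a\le b$, and there are nonzero $M_1\in L_a$ and $M_2\in L_b$
such that $L_u=\mathcal R_{u-a}M_1\oplus\mathcal R_{u-b}M_2$ for all
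$u$. Moreover, $\rho$ is surjective on $V_{b-1}$.
\end{lemma}
\begin{IEEEproof}
The degree of $M=(\Lambda,\Omega)\ne0$ is the least $u$ with $M\in V_u$.
Say that $M$ is of the first type if $\Lambda_u\ne0$, and of the second
type otherwise. Left multiplication by $f\ne0$ preserves the type and
adds $\deg f$ to the degree. Both types occur in $\ker\rho$, which
contains $(\tau^r,0)$ and $(0,\tau^r)$. Choose in $\ker\rho$ an element
of least degree of each type. Call them $M_1$ and $M_2$, ordered so that
their degrees are $a\le b'$.

Given an element of $L_u$, we can cancel $\Lambda_u$ and then
$\Omega_{u-1}$ by subtracting multiples of $M_1$ and $M_2$ that lie in
$V_u$. By induction, $L_u=\mathcal R_{u-a}M_1+\mathcal R_{u-b'}M_2$. The
sum is direct because the types differ. For large $u$ we have
$\dim L_u=2u+1-r$, so $a+b'=d$ and $b'=b$. Finally, $\rho(V_{b-1})$ has
dimension $(2b-1)-(b-a)=r$.
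\end{IEEEproof}

Next, we identify the solutions that come from error vectors. For a
$\GF(q)$-subspace $W$ of $K$ with dimension $u$, let $\Lambda_W$ be the
monic polynomial of degree $u$ with kernel $W$. Its coefficients are in
$K$, and its constant coefficient is nonzero.

\begin{lemma}\label{lemma:errors}
Let $1\le\dim W=u\le r$. There is a bijection $\e\mapsto\Omega_{\e}$
from $W^n$ to the set of $\Omega\in\mathcal R_{u-1}$ which have
coefficients in $K$ and satisfy $\Omega(\Theta)\subseteq\Lambda_W(K)$,
such that $\e\in\y+C$ if and only if $(\Lambda_W,\Omega_{\e})\in L_u$.
\end{lemma}
\begin{IEEEproof}
Let $z_1,\ldots,z_u$ be a basis of $W$. For $\beta\in K^u$, consider the
power series
$$
E_\beta=\sum_l z_l(1-\tau)^{-1}\beta_l
=\sum_{i\ge0}\Bigl(\sum_l z_l\beta_l^{[i]}\Bigr)\tau^i .
$$
The product $\Lambda_Wz_l\in\mathcal R$ vanishes at $1$, so it equals
$P_l(1-\tau)$ for some $P_l\in\mathcal R_{u-1}$. Thus
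$\Omega_\beta=\Lambda_WE_\beta=\sum_lP_l\beta_l$ has degree less than
$u$. If $\Omega_\beta=0$, then $E_\beta=0$, so
$\sum_lz_l\Tr(\beta_lx)=0$ for all $x\in K$, and $\beta=0$. By counting,
the additive map $\beta\mapsto\Omega_\beta$ is a bijection from $K^u$ to
the polynomials over $K$ of degree less than $u$. Since $\Lambda_W$ is
an invertible power series, $(\Lambda_W,\Omega_\beta)\in L_u$ if and
only if $E_\beta\equiv S$ modulo $\tau^r$.

Write $\e\in W^n$ as $e_j=\sum_lz_le_{lj}$ with $e_{lj}\in\GF(q)$, and
set $\beta_l=\sum_je_{lj}h_j$. This identifies $W^n$ with $H^u$, and the
syndromes of $\e$ are the first $r$ coefficients of $E_\beta$. We set
$\Omega_{\e}=\Omega_\beta$.

It remains to characterize the $\beta$ that lie in $H^u$. Given
$\theta\in K$, choose $x_l\in\bar K$ with $x_l-x_l^q=\beta_l\theta$, and
let $\xi=\sum_lz_lx_l$. Then
$$
\Lambda_W(\xi)=\Omega_\beta(\theta),\qquad
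\xi-\xi^Q=\sum_lz_l\Tr(\beta_l\theta).
$$
The solutions of the first equation form the coset $\xi+W$. Hence
$\Omega_\beta(\theta)\in\Lambda_W(K)$ if and only if
$\Tr(\beta_l\theta)=0$ for all $l$. This holds for all $\theta\in\Theta$
exactly when $\beta\in H^u$.
\end{IEEEproof}

\begin{proposition}\label{prop:lower}
If $A_u(\y)>0$ and $u<d-a$, then $u=a\le t$. Hence $d(\y,C)=a$ if $\y$
is decodable, and $d(\y,C)\ge d-a$ otherwise.
\end{proposition}
\begin{IEEEproof}
The case $u=0$ is clear. Otherwise, let $\e\in\y+C$ have rank $u$, and
let $W$ be the span of its coordinates. In the notation of the last
proof, the $\beta_l$ are linearly independent over $\GF(q)$. By
Lemmas~\ref{lemma:basis} and~\ref{lemma:errors}, $u\ge a$ and
$(\Lambda_W,\Lambda_WE_\beta)=fM_1$ for some $f\ne0$. Write
$M_1=(\Lambda,\Omega)$. Cancelling $f$ gives $\Lambda E_\beta=\Omega$,
so $\sum_l\Lambda(z_l)\beta_l^{[i]}=0$ for all $i\ge a$. Therefore
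$\Lambda\ne0$ vanishes on $W$, and $u\le a$. Now $a=u<d-a$ gives
$a\le t$. The second claim follows since $t<d/2\le d-a$.
\end{IEEEproof}

\begin{lemma}\label{lemma:generic}
Let $a_0=\lfloor d/2\rfloor$. For any values of the other syndromes,
more than half of the values of $s_{a_0-1}$ give syndrome complexity
$a_0$.
\end{lemma}
\begin{IEEEproof}
Take the first $a_0$ rows of (\ref{eq:hankel}) with $u=a_0-1$. Their
determinant is a monic polynomial in $s_{a_0-1}$ of degree
$1+q+\cdots+q^{a_0-1}<Q/2$. When it is nonzero, $a\ge a_0$. Also
$a\le a_0$ by Lemma~\ref{lemma:basis}.
\end{IEEEproof}

\subsection{Independence of root conditions}\label{sec:roots}
In this subsection and in Sections~\ref{sec:transversal}
and~\ref{sec:count}, we fix $u$ with $d-a<u\le r$, and we set
$$
v=u+a-d-1\ge0,\quad g=v+2,\quad V=V_u,\quad L=L_u .
$$
Then $u-g=b-1$. Also $u\le r$ gives $g\le a\le b$, so
\begin{equation}\label{eq:ug}
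u\ge 2g-1\ge3 .
\end{equation}
By Lemma~\ref{lemma:basis}, $L$ has codimension $r$ in $V$. Let
$L^\perp$ be its annihilator in the dual space $V^*$.

Let $G=\bar K\times\Theta$, viewed as a disjoint union of affine lines.
Each $z=(\xi,\theta)\in G$ defines a linear form on $V$ by
$$
\ev_z(\Lambda,\Omega)=\Lambda(\xi)-\Omega(\theta).
$$
The coefficients $\Lambda_0,\ldots,\Lambda_u$ are also linear forms on
$V$. The next lemma says that a few of these forms satisfy no more
relations on $L$ than on $V$, even after passing to a limit.

\begin{lemma}\label{lemma:sigma}
There is a Zariski closed set $\Sigma\subseteq V^*$ with
$\Sigma\cap L^\perp=\{0\}$ which contains
\begin{enumerate}
\item the span of $\ev_{z_1},\ldots,\ev_{z_v},\Lambda_0,\Lambda_u$ for
all $z_1,\ldots,z_v\in G$;
\item the span of
$\Lambda_0,\ldots,\Lambda_{j-1},\Lambda_{u-j'+1},\ldots,\Lambda_u$
whenever $j+j'\le g$.
\end{enumerate}
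\end{lemma}
\begin{IEEEproof}
For $\phi\in V^*$ and $0\le i\le g$, define a linear form $\phi_i$ on
$V_{u-g}$ by $\phi_i(M)=\phi(\tau^iM)^{[-i]}$. Let $\Sigma$ be the set
of $\phi$ such that
\begin{itemize}
\item[(a)] $\phi_0,\ldots,\phi_g$ are linearly dependent, and
\item[(b)] $\Omega\mapsto\phi(0,\Omega)$ is a linear combination of at
most $v$ forms $\Omega\mapsto\Omega(\theta)$ with $\theta\in\Theta$.
\end{itemize}
Condition (a) says that a matrix has rank at most $g$. Raising its
entries to the power $q^g$ preserves the rank and makes them polynomials
in $\phi$. Condition (b) defines a finite union of subspaces. Hence
$\Sigma$ is closed.

The forms in 1) and 2) clearly satisfy (b). The matrix in (a) is
additive in $\phi$. For $\phi=\lambda\,\ev_z$, each $\phi_i$ equals
$\lambda^{[-i]}\ev_z$, so the rank is at most $1$. For $\phi$ in the
span of $\Lambda_0,\ldots,\Lambda_{j-1}$, we have $\phi_i=0$ when
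$i\ge j$, so the rank is at most $j$. For $\phi$ in the span of
$\Lambda_{u-j'+1},\ldots,\Lambda_u$, we have $\phi_i=0$ when
$i\le g-j'$, so the rank is at most $j'$. This proves 1) and 2).

Now suppose $0\ne\phi\in\Sigma\cap L^\perp$. Then $\phi=\psi\circ\rho$
for a nonzero linear form $\psi$ on $\mathcal R/\mathcal R\tau^r$. Let
$\sum_if_i\phi_i=0$ be a nontrivial relation. Since $\rho$ is surjective
on $V_{u-g}=V_{b-1}$, we get
$$
\sum_{i=0}^g f_i\,\psi(\tau^{i+j})^{[-i]}=0\quad\mbox{for all }j\ge0.
$$
Let $i_0$ be least with $f_{i_0}\ne0$, and let $l$ be greatest with
$\psi(\tau^l)\ne0$. If $l\ge i_0$, the sum for $j=l-i_0$ has exactly one
nonzero term. Hence $l<g$.

It follows that $\phi(0,\tau^i)=-\psi(\tau^i)$ vanishes for $g\le i<u$.
By (\ref{eq:ug}), these are at least $v$ consecutive values of $i$. In
(b), the elements $\theta$ may be taken linearly independent over
$\GF(q)$. The Moore matrix then shows that $\phi(0,\Omega)=0$ for all
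$\Omega$. This contradicts $\psi(\tau^l)\ne0$.
\end{IEEEproof}

\section{Rank distribution of the cosets}\label{sec:main}
\subsection{The variety of errors}\label{sec:transversal}
Let $B_u(\y)$ be the number of pairs $(W,\e)$, where $W$ is a
$\GF(q)$-subspace of $K$ with dimension $u$ and $\e\in W^n\cap(\y+C)$.
Its average over all words is
$$
\bar B_u={m\brack u}q^{nu}Q^{-r}.
$$
We first express both numbers as point counts.

Let $\PP$ be the projective space of lines in $V$, and let
$\iota:\PP_L\to\PP$ be the inclusion of the subspace given by $L$. Both
are defined over $K$, with dimensions $2u$ and $D=2u-r$. Let
$\jmath:U\to\PP$ be the inclusion of the open set where
$\Lambda_0\Lambda_u\ne0$. The \emph{root space} of a point
$x=(\Lambda:\Omega)$ is the $\GF(q)$-space
$$
T_x=\{z\in G:\ev_z(\Lambda,\Omega)=0\}.
$$
If the first and last nonzero coefficients of $\Lambda$ are $\Lambda_j$
and $\Lambda_{u-j'}$, we set $\kappa(x)=j+j'$. Then
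\begin{equation}\label{eq:dimT}
\dim T_x=u+\nu-\kappa(x).
\end{equation}
If $\Lambda=0$, we set $\kappa(x)=\infty$. The root spaces form a finite
\'etale cover of $U$. Let $\mathcal G$ be the direct image on $U$ of the
constant sheaf of this cover.

Let $X$ be the variety of tuples
$(x,z_1,\ldots,z_u,\xi_1,\ldots,\xi_\nu)$ such that
$x=(\Lambda:\Omega)\in U$, the $z_l$ form a basis of $\ker\Lambda$, and
$\Lambda(\xi_j)=\Omega(\theta_j)$ for all $j$. It is a finite \'etale
cover of $U$ with degree $\gamma=A(u,u)q^{u\nu}$. Let $\mathcal F$ be
the direct image on $U$ of its constant sheaf, and let $X_L$ be the part
of $X$ above $\PP_L$. Normalizing $\Lambda_u=1$ and applying
Lemma~\ref{lemma:errors}, we obtain
\begin{equation}\label{eq:points}
|X_L(K)|=\gamma B_u(\y),\qquad Q^{-r}|X(K)|=\gamma\bar B_u .
\end{equation}

To compare $X_L$ with $X$, we use the map
$\alpha_{\mathcal K}:\iota^*\mathcal K\to\iota^!\mathcal K(r)[2r]$ of
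(F4). As in \cite{saito}, we say that $\PP_L$ is \emph{transversal} to
$\mathcal K$ where this map is an isomorphism. The next two lemmas are
over $\bar K$.

\begin{lemma}\label{lemma:moments}
$\PP_L$ is transversal to $\jmath_!\mathcal G^{\otimes v}$ everywhere.
\end{lemma}
\begin{IEEEproof}
For an integer $c\ge0$, let $\Gamma$ be the closed subvariety of the
Grassmannian formed by the subspaces $E\subseteq\Sigma$ of dimension
$c$. Let
$$
I=\{(E,x)\in\Gamma\times\PP: E\mbox{ vanishes at }x\},
$$
with projections $\pi:I\to\Gamma$ and $p:I\to\PP$. Then $I$ is a
projective bundle over $\Gamma$. By Lemma~\ref{lemma:sigma},
$E\cap L^\perp=\{0\}$ for every $E\in\Gamma$. Hence the $r$ equations of
$\PP_L$ define a projective subbundle $I_L$ of codimension $r$ in $I$,
and the class of $I_L$ is the pullback of the class of $\PP_L$.

For any complex $\mathcal H$ on $\Gamma$, the map
$\alpha_{\pi^*\mathcal H}$ for $I_L\subseteq I$ is an isomorphism by
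(F4). Since $p$ is proper, $p_*$ commutes with both $\iota^*$ and
$\iota^!$, and it carries this map to $\alpha_{p_*\pi^*\mathcal H}$.
Thus $\PP_L$ is transversal to every complex $p_*\pi^*\mathcal H$. It
suffices to build $\jmath_!\mathcal G^{\otimes v}$ from such complexes
by distinguished triangles.

For $\mathbf z\in G^v$ and $J\subseteq\{0,u\}$, let $E_{\mathbf z,J}$ be
the span of $\ev_{z_1},\ldots,\ev_{z_v}$ and the $\Lambda_j$ with
$j\in J$. It is contained in $\Sigma$. Let $Y_J\subseteq G^v\times\PP$
be the set of $(\mathbf z,x)$ such that $E_{\mathbf z,J}$ vanishes at
$x$. For a locally closed set $Y\subseteq G^v\times\PP$, write $[Y]$ for
the direct image with compact supports on $\PP$ of its constant sheaf.
Then
$$
\jmath_!\mathcal G^{\otimes v}
=\bigl[Y_\emptyset\setminus(Y_{\{0\}}\cup Y_{\{u\}})\bigr],
$$
and $Y_{\{0\}}\cap Y_{\{u\}}=Y_{\{0,u\}}$. By excision, it suffices to
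treat each $[Y_J]$.

Partition $G^v$ into locally closed sets $Z$ on which
$\dim E_{\mathbf z,J}$ is constant. On each of them,
$\mathbf z\mapsto E_{\mathbf z,J}$ is a morphism $f$ to one of the
varieties $\Gamma$, and the part of $Y_J$ above $Z$ is
$Z\times_\Gamma I$. By base change,
$[Z\times_\Gamma I]=p_*\pi^*(f_!\Ql)$. Excision completes the proof.
\end{IEEEproof}

Lemma~\ref{lemma:moments} concerns $v$ roots, while a point of $X$
records $u+\nu$ roots. The following lemma passes from the former to the
latter.

\begin{lemma}\label{lemma:local}
$\PP_L$ is transversal to $\jmath_!\mathcal F$ at every point
$x\in\PP_L(\bar K)$ with $\kappa(x)\le v$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal O$ be the henselization of the local ring of $\PP$ at $x$.
It is regular, so the preimage $U_x$ of $U$ in
$\mathrm{Spec}\,\mathcal O$ is connected and normal. Represent its
generic point by a pair $(\Lambda,\Omega)$ with coefficients in
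$\mathcal O$ which reduces to a representative of $x$. Let $T$ be the
root space of this pair over a separable closure of the fraction field
of $\mathcal O$. Let $\Delta\subseteq\mathrm{GL}(T)$ be the image of the
Galois group. On $U_x$, both $\mathcal F$ and $\mathcal G$ are given by
representations of $\Delta$.

We claim that $\delta-1$ has rank at most $\kappa(x)$ for all
$\delta\in\Delta$. The integral closure $\mathcal O'$ of $\mathcal O$ in
the separable closure is a local ring with residue field $\bar K$. Let
$T'$ be the subspace of $(\xi,\theta)\in T$ with $\xi\in\mathcal O'$.
Reduction gives a $\Delta$-invariant linear map $T'\to T_x$, whose
kernel we call $T''$. For each $\theta\in\Theta$, the polynomial
$\Lambda(\xi)-\Omega(\theta)$ in $\xi$ has nonzero reduction. By
Hensel's lemma, each root of the reduction lifts to a root in
$\mathcal O'$. Hence $T'/T''\cong T_x$. Since
$(\delta-1)T'\subseteq T''$, equation (\ref{eq:dimT}) gives
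$$
\mathrm{rank}(\delta-1)\le\dim(T/T')+\dim T''=\kappa(x).
$$

The sheaf $\mathcal G$ corresponds to the permutation representation on
the set $T$. Its character $\chi(\delta)=q^{\dim\ker(\delta-1)}$ is
faithful and contains the trivial character. By the claim, it takes at
most $v+1$ values. By (F5), every irreducible character of $\Delta$
occurs in $\chi^v$. Thus, on $U_x$, the sheaf $\mathcal F$ is a direct
summand of a finite sum of copies of $\mathcal G^{\otimes v}$. The same
holds for their extensions by zero. The stalk of $\alpha_{\mathcal K}$
at $x$ depends only on the restriction of $\mathcal K$ to
$\mathrm{Spec}\,\mathcal O$, and it respects direct sums. The result
follows from Lemma~\ref{lemma:moments}.
\end{IEEEproof}

\begin{proposition}\label{prop:lefschetz}
For $l>2D-v$, there is an isomorphism
$H^l_c(X_L)\cong H^{l+2r}_c(X)(r)$ compatible with Frobenius.
\end{proposition}
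\begin{IEEEproof}
Let $\mathcal K=\jmath_!\mathcal F$, so that
$H^l_c(X)=H^l(\PP,\mathcal K)$ and
$H^l_c(X_L)=H^l(\PP_L,\iota^*\mathcal K)$. Let $\mathcal C$ be the cone
of $\alpha_{\mathcal K}$. By Lemma~\ref{lemma:local}, $\mathcal C$ is
supported where $\kappa>v$. This set is a finite union of subspaces of
$\PP_L$, each defined by the vanishing of the first $j$ and the last
$j'$ coefficients of $\Lambda$, with $j+j'=v+1$. By
Lemma~\ref{lemma:sigma}, these forms are linearly independent on $L$.
Hence $\mathcal C$ is supported in dimension at most $D-v-1$.

Since $\mathcal K$ is a sheaf, $\mathcal K[2u]$ and
$\iota^*\mathcal K[D]$ are semiperverse. If $\iota_1$ is the inclusion
of a hyperplane, the inclusion of its complement is affine. By (F3) and
the localization triangle, $\iota_1^![1]$ then preserves semiperversity.
Applying this $r$ times shows that
$\iota^!\mathcal K[2u+r]=\iota^!\mathcal K[2r][D]$ is semiperverse.
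Therefore $\mathcal C[D]$ is semiperverse. By (F3),
$H^l(\PP_L,\mathcal C)=0$ for $l>2D-v-1$. Thus, for $l>2D-v$, the map
$\alpha_{\mathcal K}$ induces an isomorphism
$$
H^l_c(X_L)\cong H^{l+2r}_{\PP_L}(\PP,\mathcal K)(r).
$$

The complement of $\PP_L$ is a union of $r$ affine open sets. By (F3),
$\mathcal K$ has no cohomology on it in degrees above $2u+r-1$. Hence
$H^{l+2r}_{\PP_L}(\PP,\mathcal K)\to H^{l+2r}(\PP,\mathcal K)$ is an
isomorphism for $l>D$. This covers our range, since
$D=2g+b-a-1\ge v$. Both maps are defined over $K$.
\end{IEEEproof}

\subsection{Counting points}\label{sec:count}
\begin{lemma}\label{lemma:betti}
For each of $X$ and $X_L$, the sum of the dimensions of the spaces
$H^l_c$ is at most $\frac38(2\mu)^{\mu+2}q^{u(u+\nu+2)}$.
\end{lemma}
\begin{IEEEproof}
Normalize $\Lambda_u=1$. Then
$$
\Lambda(\xi)=\prod_{\lambda\in\GF(q)^u}
\Bigl(\xi-\sum_l\lambda_lz_l\Bigr),
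$$
so $\Lambda_i$ is a form of degree $q^u-q^i$ in the $z_l$. Their linear
independence is expressed by $\omega\Lambda_0=1$, with a new variable
$\omega$.

On $X_L$, the polynomial $\Omega$ is the part of $\Lambda S$ of degree
less than $u$. The other equations say that the coefficients of
$\tau^u,\ldots,\tau^{r-1}$ in $\Lambda S$ vanish, and that
$\Lambda(\xi_j)=\Omega(\theta_j)$. Thus $X_L$ is defined in the
$u+\nu+1$ variables $z_l,\xi_j,\omega$ by $\mu-u+1$ equations of degree
at most $q^u$.

For $X$, consider the fixed linear map
$\Omega\mapsto(\Omega(\theta_j))_j$. The variety $X$ is the product of
its kernel and the variety of those $z_l,\xi_j,\omega$ for which
$\omega\Lambda_0=1$ and $(\Lambda(\xi_j))_j$ lies in its image. The
first factor is an affine space, which only shifts the cohomology. The
second is defined by at most $\nu+1\le\mu-u+1$ equations of degree at
most $q^u$.

By (\ref{eq:ug}), we may apply (F2) with $c=\mu-2$ in both cases. We get
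the bound $6\cdot2^{\mu-2}(\mu q^u)^{u+\nu+2}$, and $u+\nu\le\mu$.
\end{IEEEproof}

\begin{proposition}\label{prop:Bu}
For $d-a<u\le r$, we have $|B_u(\y)-\bar B_u|\le\epsilon_u\bar B_u$,
where
\begin{equation}\label{eq:eps}
\epsilon_u=3(2\mu)^{\mu+2}\,q^{u(m-n+u+2)}\,Q^{-(u+a-d-1)/2}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Apply (F1) to $|X_L(K)|-Q^{-r}|X(K)|$, pairing $H^l_c(X_L)$ with
$H^{l+2r}_c(X)(r)$ for each $l\in\mathbb{Z}$. By
Proposition~\ref{prop:lefschetz}, the terms with $l>2D-v$ cancel. In the
other terms, all eigenvalues have absolute value at most $Q^{D-v/2}$. By
(\ref{eq:points}) and Lemma~\ref{lemma:betti},
$$
\gamma|B_u(\y)-\bar B_u|\le
\tfrac34(2\mu)^{\mu+2}q^{u(u+\nu+2)}Q^{D-v/2}.
$$
On the other hand, $\gamma\bar B_u=A(m,u)Q^{u-r}>Q^D/4$ by
(\ref{eq:basic}).
\end{IEEEproof}

To obtain a bound that is uniform in $u$, we define
\begin{equation}\label{eq:w}
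w=\frac{2(m-k+2)\bigl(n-k+\log_q(2m-2k)\bigr)}{m}.
\end{equation}
Thus $w=2r\mu/m+O(\log m)$, with an absolute implied constant. Since
$u(u+\nu+2)\le r(\mu+2)$, we have
\begin{equation}\label{eq:epsw}
\epsilon_u\le3\,Q^{-(u-(d-a)-w-1)/2}\quad\mbox{for }d-a<u\le r.
\end{equation}
Whenever such a $u$ exists, (\ref{eq:ug}) gives $m\ge4$, so $Q\ge16$.

\subsection{The rank distribution}
We can now derive the main result.

\begin{theorem}\label{thm:main}
Let $C$ be any $(n,k)$ Gabidulin code over $\GF(q^m)$, with
$1\le k<n\le m$, and let $w$ be given by (\ref{eq:w}). Let $\y$ be any
word, and let $a$ be its syndrome complexity.
\begin{enumerate}
\item If $u<d-a$, then $A_u(\y)=0$, except that $A_a(\y)=1$ when $\y$ is
decodable.
\item If $d-a+w+3\le u\le n$, then
$$
\left|\frac{A_u(\y)}{N_u\,q^{-m(n-k)}}-1\right|\le5q^{u-n}.
$$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part 1) is Proposition~\ref{prop:lower}. For part 2), let
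$\eta=q^{u-n}$.

First suppose $u\le r$. Among the pairs $(W,\e)$ counted by $B_u(\y)$,
exactly $A_u(\y)$ have $\e$ of rank $u$. In any other pair, the
coordinates of $\e$ lie in a hyperplane of $W$. Hence, for every word,
\begin{equation}\label{eq:AB}
0\le B_u(\y)-A_u(\y)\le{m-u+1\brack1}B_{u-1}(\y).
\end{equation}
We also have
$$
{m-u+1\brack1}\bar B_{u-1}={u\brack1}q^{-n}\bar B_u\le\eta\bar B_u .
$$
Averaging (\ref{eq:AB}) over all words gives
$0\le\bar B_u-\bar A_u\le\eta\bar B_u$. As $\eta\le1/2$, this implies
$\bar B_u\le2\bar A_u$. By (\ref{eq:epsw}), $\epsilon_u\le3/Q$ and
$\epsilon_{u-1}\le3Q^{-1/2}<1$. Proposition~\ref{prop:Bu} for $u-1$ thus
bounds the right side of (\ref{eq:AB}) by $2\eta\bar B_u$. Together with
Proposition~\ref{prop:Bu} for $u$, this yields
$$
|A_u(\y)-\bar A_u|\le\Bigl(\frac3Q+2\eta\Bigr)\bar B_u
\le\Bigl(\frac6Q+4\eta\Bigr)\bar A_u .
$$
Since $u\ge3$, we have $\eta\ge8/Q$, and the bound follows.

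Now suppose $u>r$, where the counting method of \cite{gy} applies. Count
the pairs formed by an ELS of dimension $u$ and a vector of $\y+C$ in
it. Their number is $B'_u={n\brack u}Q^{u-r}$ for every $\y$, and the
same formula holds for $u-1$. As above,
$$
0\le B'_u-A_u(\y)\le{n-u+1\brack1}B'_{u-1}\le q^{u-m}B'_u .
$$
The average $\bar A_u$ lies in the same interval as $A_u(\y)$, and
$B'_u<4\bar A_u$ by (\ref{eq:basic}). Hence
$|A_u(\y)-\bar A_u|\le4\eta\bar A_u$.
\end{IEEEproof}

Note that for $u<d$ the relative error is at most $5q^{-k}$.

\section{Distance to the code and decoder error probability}
\label{sec:consequences}
When the bounded distance decoder fails, the key equation still
indicates how far the received word is from the code.

\begin{corollary}\label{cor:distance}
Every undecodable word $\y$ satisfies
$$
d-a\le d(\y,C)\le d-a+\lceil w\rceil+2 .
$$
Hence the distance from any word to $C$ can be approximated in
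deterministic polynomial time within a factor
$1+4(1-k/m)+O((\log m)/d)$.
\end{corollary}
\begin{IEEEproof}
The lower bound is Proposition~\ref{prop:lower}. Let
$u=d-a+\lceil w\rceil+2$. If $u>r$, the upper bound follows from
$d(\y,C)\le r$. Otherwise (\ref{eq:epsw}) gives
$\epsilon_u\le3Q^{-1/2}<1$, so $B_u(\y)>0$ and $d(\y,C)\le u$.

The algorithm runs a bounded distance decoder \cite{gabidulin}. It
returns the exact distance if the decoder succeeds, and $d-a$ otherwise.
Since $d-a\ge d/2$, the ratio is at most $1+2(w+3)/d$.
\end{IEEEproof}

Proposition~\ref{prop:Bu} is sharper for specific parameters. For
example, let $q=2$, $m=n=1024$, $d=65$, and $a=32$. Then
$\epsilon_{38}=3\cdot2^{-66}$. Every undecodable word with this syndrome
complexity is therefore at distance between $33$ and $38$ from the code,
whereas the general upper bound is $64$.

The window of length about $2r\mu/m$ cannot be replaced by one of
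smaller order.

\begin{proposition}\label{prop:sharp}
There is a word $\y$ with $a=\lfloor d/2\rfloor$ and
$$
d(\y,C)>d-a+\frac{r\mu}{8m}-2 .
$$
\end{proposition}
\begin{IEEEproof}
Let $u$ be the largest distance from $C$ of a word with
$a=\lfloor d/2\rfloor$. By Proposition~\ref{prop:lower},
$u\ge a\ge r/2$. By Lemma~\ref{lemma:generic}, more than half of the
cosets contain a vector of rank at most $u$. Each such vector lies in an
ELS of dimension $u$, so
$$
\tfrac12Q^r<{n\brack u}Q^u<4q^{u(m+n-u)} .
$$
Hence $m(2u-r)>u(\nu+u)-3\ge r\mu/4-3$. The result follows from
$d-a\le r/2+1$ and $m\ge2$.
\end{IEEEproof}

We now return to the channel of \cite{gy}. Let $\mathcal E$ be any set
of error patterns with ranks between $t_0$ and $t$, for instance the
crisscross patterns of these ranks. Consider the decoder which subtracts
from the received word the pattern of $\mathcal E$ with the same
syndromes, and fails if there is none.

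\begin{corollary}\label{cor:dep}
Suppose the error is uniformly distributed among the vectors of rank
$u$, where $d-t_0+w+3\le u\le n$. Then each pattern of $\mathcal E$ is
selected with probability $q^{-m(n-k)}$, and the decoder error
probability is $|\mathcal E|\,q^{-m(n-k)}$, both up to a relative error
of at most $5q^{u-n}$.
\end{corollary}
\begin{IEEEproof}
The pattern $\e$ is selected with probability $A_u(\e)/N_u$. By
Proposition~\ref{prop:lower}, its syndrome complexity equals its rank,
which is at least $t_0$. Thus Theorem~\ref{thm:main} applies. Since
$u>t$, each selection is a decoder error.
\end{IEEEproof}

Three questions remain open. We do not know whether the window in
Theorem~\ref{thm:main} can be removed when $a$ is well below $d/2$. For
$k\le3m/4$, the Betti numbers in Lemma~\ref{lemma:betti} are too large
for the theorem to reach below $d$. Finally, we have no efficient way to
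find the codewords whose existence is guaranteed by
Corollary~\ref{cor:distance}.

\end{document}
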